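# ON THE OPTIMAL LOAD OF A WIDE SLIDER. SYMMETRY BREAKING BY DEEP GROOVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the load per unit width of a rectangular slider governed by the Reynolds equation, for a liquid or for a gas with first-order slip. The minimal gap is prescribed, while the width and the maximal gap are free. We identify the supremum with the value of a one-dimensional min-max problem. We prove that it is strictly larger than the supremum over one-dimensional profiles. For a liquid it exceeds the load of Rayleigh's step by a factor between 1.044 and 1.194. For a liquid whose maximal gap is kept close enough to the minimal one, we show that a step remains optimal in the wide limit.

## 1. Introduction

A slider is held off a moving surface by the pressure of the film between them. The oldest design problem of lubrication asks for the gap which lifts the largest load at a given minimal clearance. Under the head of a disk drive the film is a rarefied gas, and its pressure $y$ solves

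$$\nabla\cdot[(u^3y+6Ku^2)\nabla y]=\Lambda\,\partial_1(uy)\ \text{ in }\Omega,\qquad y=1\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $u$ is the gap, $\Lambda$ the bearing number and $K$ the Knudsen number. Ciuperca, El Alaoui Talibi and Jai [3] solved (1.1) for measurable gaps. They proved that the load $\int_\Omega(y-1)$ has a maximizer under the constraints $\alpha\le u\le\beta$ and $TV(u)\le c$. They also computed optimal gaps in one dimension, and observed that these no longer depend on $c$ once $c$ is large.

A one-dimensional computation stands for a very wide slider. It removes side leakage, but it also assumes that the gap is constant across the width. We ask whether this assumption is harmless: *when $\beta$ and $c$ are free, is the best wide slider one-dimensional, and if not, what load can it carry?*

We take $\Omega=\Omega_B=(0,1)\times(0,B)$, and $\alpha=1$ by rescaling $u$, $K$ and $\Lambda$. Setting $y=1+\Lambda p$ and $\rho(t)=1+\Lambda t$, we obtain

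$$\nabla\cdot[(u^3\rho(p)+6Ku^2)\nabla p]=\partial_1(u\rho(p)),\qquad p\in H^1_0(\Omega_B). \tag{1.2}$$

Two cases are considered throughout: the **gas**, $\Lambda>0$ and $K>0$, and the **liquid**, $\Lambda=K=0$. A *gap* is a bounded measurable function $u\ge1$. We set

$$W(B,\beta)=\sup_{1\le u\le\beta}\frac1B\int_{\Omega_B}p\,dx,\qquad W(B)=\sup_\beta W(B,\beta),\qquad W^*=\sup_BW(B).$$

We denote by $W_1$ the supremum of $\int_0^1p$ over all gaps for the one-dimensional version of (1.2).

For the liquid, Rayleigh [11] found that the best one-dimensional profile is a step of ratio $1+\sqrt3/2$ (see also [9]), so that

$$W_1=\omega_R:=\tfrac2{27}(2\sqrt3-3)=0.034377\ldots$$

This step is commonly described as the bearing of highest load capacity (see [10]). Maday [8] treated the one-dimensional gas slider without slip. Pads of given finite dimensions have been optimized, mainly numerically, in [1, 6, 7, 12]. Buscaglia, Ciuperca and Jai [2] showed that uniform periodic textures do not increase the homogenized load at first order. We know of no earlier work which determines $W^*$ or proves that it differs from $W_1$.

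We obtain the following results.

- For the liquid and for every gas, $W^*=\lim_{B\to\infty}W(B)$ is given by a one-dimensional min-max formula (Theorem 4.1), and $W^*>W_1$ (Theorem 4.3).
- For the liquid, the value $\omega$ of $W^*$ satisfies $1.044\,\omega_R<\omega<1.194\,\omega_R$ (Theorem 6.1). Thus a finite rectangle, leaking on all four sides, can carry more per unit width than the infinitely wide Rayleigh step.
- For the liquid, if $\beta$ is close enough to $1$, then $W(B,\beta)$ tends to the load of a step as $B\to\infty$ (Theorem 5.2).
- For the gas with $K$ fixed, $W^*\to\omega$ and $W_1\to0$ as $\Lambda\to\infty$ (Theorem 5.3).

The mechanism is a division of labour. The slider is cut into lanes parallel to the motion. Some lanes act as pumps, and deep grooves along the isobars take their surplus to other lanes, which reach a higher pressure. All statements concern the Reynolds model; the grooves are deep compared with the minimal gap.

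Several tools are classical. Testing with functions of the solution is used as in Talenti [14]. Short-circuiting a family of curves is the idea behind the method of prescribed level lines of Pólya and Szegő [13]. Mixtures of lanes are mixed strategies in the sense of minimax theory [5].

Section 2 studies the effect of grooves on (1.2), and Section 3 studies the lanes. Section 4 computes $W^*$ and compares it with $W_1$. Section 5 treats shallow liquid sliders and fast gas sliders. Section 6 gives the numerical bounds.

## 2. Study of the pressure equation

For the gas and any gap $u$, problem (1.2) has a unique bounded weak solution with $\rho(p)\ge0$, by [3, Theorems 2.6 and 2.7]. Those proofs do not use the smoothness of $\partial\Omega$. For the liquid the problem is linear and coercive. For $t\ge0$ and $v\ge1$ we write

$$k(t)=\frac{6K}{\rho(t)},\qquad \sigma(v,t)=v^3+k(t)v^2.$$

### 2.1. Two integral relations

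**Lemma 2.1.** *The solution of (1.2) satisfies*

$$\int_{\Omega_B}u^3|\nabla p|^2\le B, \tag{2.1}$$

*and, for every bounded Borel function $\phi$ on $(0,\infty)$,*

$$\int_{\{p>0\}}\phi(p)\big(u\,\partial_1p-\sigma(u,p)|\nabla p|^2\big)=0. \tag{2.2}$$

*Proof.* We use test functions $\Psi(p)$, with $\Psi$ Lipschitz and $\Psi(0)=0$. The choice $\Psi'=\mathbf 1_{(0,\infty)}\phi/\rho$ gives (2.2).

Next take $\Psi'=1/(\rho^++\varepsilon)$ and put $g=\rho(p)/(\rho(p)+\varepsilon)$. Then $\int gu^3|\nabla p|^2\le\int gu\,\partial_1p$. By the Cauchy–Schwarz inequality, $\int gu^3|\nabla p|^2\le\int g/u\le B$. Since $\nabla p=0$ a.e. on $\{\rho(p)=0\}$, letting $\varepsilon\to0$ gives (2.1). □

### 2.2. Grooves along the isobars

Identity (2.2) says that the net flux through each isobar vanishes. We now prove a converse. "Piecewise" always refers to finitely many polygons or intervals.

**Definition 2.2.** A *hill* is a continuous piecewise affine function $w\ge0$ on $\overline{\Omega}_B$, zero on the boundary, such that $\{w=t\}$ is a single Jordan polygon for all but finitely many $t\in(0,\max w)$.

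Given a hill $w$ and a piecewise constant gap $v$, we set

$$A_1(t)=\int_{\{w=t\}}v\,\frac{\partial_1w}{|\nabla w|}\,ds,\qquad A_j(t)=\int_{\{w=t\}}v^j|\nabla w|\,ds\quad(j=2,3).$$

**Lemma 2.3.** *Let $M=\max w$ and $0\le\eta<1$. Suppose that $A_1\ge(1-\eta)(A_3+kA_2)$ a.e. on $(0,M)$. Then there are piecewise constant gaps whose pressures converge in $L^2(\Omega_B)$ to a function*

$$p\ge w-\eta Me^{6K\Lambda M}.$$

*Proof.* Triangulate $\Omega_B$ so that $w$ is affine and $v$ is constant on each triangle. Let $E$ be the finite set formed by the vertex values of $w$ and the exceptional levels of Definition 2.2. Let $I_n$ be the $n^{-2}$-neighbourhood of $E\cup([0,M]\cap n^{-1}\mathbb Z)$, so that $|I_n|\to0$. Put $G_n=\{w\in I_n\}$ and

$$u_n=n\ \text{ on }G_n,\qquad u_n=v\ \text{ elsewhere}.$$

By (2.1), the corresponding pressures satisfy

$$\int_{\Omega_B}|\nabla p_n|^2\le B,\qquad\int_{G_n}|\nabla p_n|^2\le Bn^{-3}. \tag{2.3}$$

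A subsequence converges to some $p$, weakly in $H^1_0$ and strongly in $L^2$. We have $\rho(p)\ge0$, and $\nabla p=0$ a.e. on $\{w\in E\}$.

*The limit is a function of $w$.* Let $J$ be a compact interval in $(0,M)\setminus E$. For $t\in J$, the polygon $\{w=t\}$ crosses a fixed cycle of edges, at points which depend affinely on $t$. Hence $w^{-1}(J)$ has bi-Lipschitz coordinates $(t,s)\in J\times S^1$ in which $w=t$.

Let $\tilde p_n(t,\cdot)$ be $p_n(t,\cdot)$ minus its mean over $S^1$. By the second bound in (2.3), each interval $(j/n-n^{-2},j/n+n^{-2})\subset J$ contains a level $t_j$ with $\int_{S^1}|\partial_sp_n(t_j,s)|^2ds\le C/n$. Thus $\|\tilde p_n(t_j,\cdot)\|_{L^2(S^1)}\le Cn^{-1/2}$.

By the first bound in (2.3), the maps $t\mapsto\tilde p_n(t,\cdot)\in L^2(S^1)$ are uniformly $\frac12$-Hölder. The levels $t_j$ are $C/n$-dense in $J$, so $\tilde p_n\to0$. Consequently $p=f(w)$ on $\{w\notin E\}$, with $f\in H^1_{loc}((0,M)\setminus E)$.

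*The equation for $f$.* Let $\phi$ be bounded and supported in $J$. Test the equation for $p_n$ with $\Psi_n(w)$, where $\Psi_n(t)=\int_0^t\phi\,\mathbf 1_{\mathbb R\setminus I_n}$. The gradient of this function vanishes on $G_n$, so $u_n$ may be replaced by $v$. This gradient is also uniformly bounded and converges in measure to $\phi(w)\nabla w$. Passing to the limit gives

$$\int_{\Omega_B}\phi(w)\big[(v^3\rho(p)+6Kv^2)\nabla p-v\rho(p)e_1\big]\cdot\nabla w=0.$$

By the coarea formula,

$$(\rho(f)A_3+6KA_2)f'=\rho(f)A_1\quad\text{a.e. on }(0,M).$$

The coefficient of $f'$ is positive. Moreover $0\le A_1\le CA_3$, because $|\nabla w|$ is bounded below where it is nonzero. Hence $0\le f'\le C$.

Put $F(t)=\int_0^tf'$. The function $p-F(w)\in H^1_0$ has zero gradient, so it vanishes. Therefore $f=F$ is Lipschitz, $f(0)=0$ and $f\ge0$.

*Comparison.* Since $A_2\le A_3$ and $-6K\Lambda\le k'\le0$, we have

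$$f'(t)\ge(1-\eta)\frac{A_3+k(t)A_2}{A_3+k(f(t))A_2}\ge1-\eta-6K\Lambda\,(t-f(t))^+.$$

Gronwall's lemma gives $t-f(t)\le\eta Me^{6K\Lambda M}$. □

## 3. Some results on one-dimensional lanes

**Definition 3.1.** A *lane* is a pair $(w,v)$, where $w\in H^1_0(0,1)$, $w\ge0$, and $v$ is a gap on $(0,1)$. For a.e. $t>0$ we put

$$a_1(t)=\sum_{w(x)=t}v(x)\operatorname{sgn}w'(x),\qquad a_j(t)=\sum_{w(x)=t}v(x)^j|w'(x)|\quad(j=2,3).$$

The *load* of the lane is $L=\int_0^1w$, and its *surplus* is $S=a_1-a_3-ka_2$.

A *mixture* is a finite family of lanes $(w_i,v_i)$ with positive weights $\theta_i$ of sum $1$. Its quantities $L$, $a_j$ and $S$ are the weighted sums of those of its lanes. It is *balanced* if $S\ge0$ a.e. It is *elementary* if all the $w_i$ are piecewise affine and all the $v_i$ are piecewise constant.

A lane need not solve any equation. Its surplus at level $t$ is the net value of the flux $v-\sigma(v,t)w'$ into $\{w>t\}$. By the area formula, $S\in L^1(0,\infty)$ and

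$$\int_0^\infty\phi S\,dt=\int_0^1\phi(w)\big(v-\sigma(v,w)w'\big)w'\,dx\qquad(\phi\in L^\infty(0,\infty)). \tag{3.1}$$

We shall also relabel the levels. Let $f$ be Lipschitz, nondecreasing and piecewise $C^1$, with $f(0)=0$. Where $f'(t)>0$, the mixture $(f(w_i),v_i)$ has at level $f(t)$ the surplus

$$a_1(t)-f'(t)\big(a_3(t)+k(f(t))a_2(t)\big). \tag{3.2}$$

Define

$$D=\inf_{0\le\phi\in L^\infty(0,\infty)}\ \sup_{\text{lanes }(w,v)}\ \int_0^1\Big[w+\phi(w)\big(v-\sigma(v,w)w'\big)w'\Big]dx. \tag{3.3}$$

By (3.1), every balanced mixture has $L\le D$.

**Lemma 3.2.** *We have $0\le D\le1$, and there are elementary balanced mixtures with load arbitrarily close to $D$.*

*Proof.* *Step 1: a bound.* For any lane, $vw'-v^3w'^2\le\frac12-\frac12w'^2$ and $\max w\le\frac12\|w'\|_{L^2}$. Hence every mixture satisfies

$$L+\int_0^\infty S\le1-\tfrac14\mathcal E,\qquad\text{where }\ \mathcal E=\sum_i\theta_i\int_0^1w_i'^2. \tag{3.4}$$

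Taking $\phi=1$ in (3.3) gives $D\le1$. The lane $w=0$ gives $D\ge0$.

*Step 2: elementary lanes suffice in (3.3).* Approximate $w$ in $H^1_0$ by its piecewise affine interpolants $w_n$. Approximate $v$ boundedly and a.e. by piecewise constant gaps $v_n$. Then $v_n-\sigma(v_n,w_n)w_n'$ converges strongly in $L^2$. If $\Psi'=\phi$, then $\phi(w_n)w_n'=(\Psi(w_n))'$ converges weakly in $L^2$ to $\phi(w)w'$. So the integral in (3.3) converges.

*Step 3: almost balanced mixtures.* The set $\{0\le\phi\le n\}$ is convex and weak-$*$ compact. The quantity $L+\int\phi S$ is affine and weak-$*$ continuous in $\phi$, and it is affine in the mixture. Fan's minimax theorem [5] allows us to exchange the minimum over this set with the supremum over elementary mixtures. With Step 2, this gives

$$\sup\big(L-n\|S^-\|_{L^1}\big)\ge D.$$

For $n\ge2$, choose an elementary mixture with $L-ne\ge D-1/n$, where $e=\|S^-\|_{L^1}$. By (3.4), $(n-1)e+\mathcal E/4\le2$. Therefore

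$$L\ge D-\frac1n,\qquad e\le\frac2{n-1},\qquad\sum_i\theta_i\int_0^1w_i^2\le2. \tag{3.5}$$

*Step 4: removal of the deficit.* Fix $\eta\in(0,1)$ and put $\delta=\eta/(1+\Lambda)$. Let $Z=\{t>0:S(t)<-\eta a_3(t)\}$. The $a_j$ are piecewise constant with bounded support, and $k$ is monotone. Hence $Z$ is a finite union of bounded intervals. Also $\int_Za_3\le e/\eta$. Set

$$\tau=\sup\{t:|Z\cap(0,t)|\le\delta\}\in(0,\infty],\qquad f(t)=(1-\eta)\,\big|(0,\min(t,\tau))\setminus Z\big|.$$

Then $f$ is piecewise affine and $f(t)\ge(1-\eta)(\min(t,\tau)-\delta)$. Since $\Lambda\delta\le\eta$, we have $\rho(f(t))\ge(1-\eta)\rho(t)$ for $t<\tau$. Thus $(1-\eta)k(f(t))\le k(t)$ there.

For $t\in(0,\tau)\setminus Z$, expression (3.2) is therefore at least $S+\eta a_3\ge0$. So the elementary mixture $(f(w_i),v_i)$ is balanced. Its load is at least

$$(1-\eta)\Big(L-\delta-\sum_i\theta_i\int_0^1(w_i-\tau)^+\Big). \tag{3.6}$$

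The last sum vanishes if $\tau=\infty$. Otherwise $|Z\cap(0,\tau)|=\delta$, and we put $\mu=\sum_i\theta_i|\{w_i>\tau\}|$. The lanes which exceed $\tau$ have total weight at least $\mu$, and they cross every level below $\tau$. Hence

$$\mu\delta\le\sum_i\theta_i\int_{\{w_i\in Z\}}|w_i'|\le\Big(\int_Za_3\Big)^{1/2}\le(e/\eta)^{1/2}.$$

By (3.5), the last sum in (3.6) is at most $(2\mu)^{1/2}$, and this tends to $0$ as $n\to\infty$. We conclude by letting $n\to\infty$ and then $\eta\to0$. □

The next lemma places the lanes side by side in such a way that each isobar is connected.

**Lemma 3.3.** *Consider an elementary balanced mixture of load $L>0$. There is a constant $C$ such that, for every large $B$, some piecewise constant gap on $\Omega_B$ gives $\int p\ge BL-C$.*

*Proof.* Number the $m$ lanes so that their maxima $M_i=w_i(\xi_i)$ satisfy $M_1\ge\dots\ge M_m$, and put $M_0=M_1$. Let $C_0$ be a common Lipschitz constant of the $w_i$. Define

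$$\overline w_i(x)=\min\big(M_i,\,C_0x,\,C_0(1-x)\big),\qquad\underline w_i(x)=(M_i-C_0|x-\xi_i|)^+.$$

We obtain a chain

$$0\le\overline w_0\ge w_1\ge\underline w_1\le\overline w_1\ge w_2\ge\underline w_2\le\overline w_2\ge\dots\le\overline w_m\ge0.$$

We construct $w$ on $\Omega_B$ by letting the section $w(\cdot,x_2)$ run through this chain. Two neighbours $g\le h$ are joined over a unit width by $\min(h,g+M_1s)$, $0\le s\le1$, run forwards or backwards. These transitions occupy a total width $B_0=3m+2$, and on them we put $v=1$. When the section equals $w_i$, we keep it over a band of width $\theta_i(B-B_0)$, and there we put $v=v_i(x_1)$.

We check that $w$ is a hill. Let $0<t<M_1$.

From a point where $w<t$, we can move in the $x_2$ direction, without increasing $w$, to a section equal to $0$ or to some $\underline w_i$. Along this section we can reach $\partial\Omega_B$ without increasing $w$. Thus $\{w<t\}\cup(\mathbb R^2\setminus\Omega_B)$ is connected.

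From a point where $w>t$, we can likewise reach a section $\overline w_i$ without decreasing $w$. Then $M_i>t$, and $\{\overline w_i>t\}$ is an interval, which contains $\xi_i$ if $i\ge1$. On the line $x_1=\xi_i$ we have $w\ge M_i$ between the sections $\overline w_{i-1}$ and $\overline w_i$. By induction we reach the section $\overline w_0$. Thus $\{w>t\}$ is connected.

If $t$ is not a vertex value, $\{w=t\}$ is a finite union of disjoint Jordan polygons. Its complement in the plane has two components, so there is exactly one polygon.

Finally, the transitions do not depend on $B$ up to translation. Hence

$$A_j=(B-B_0)a_j+O(1)\qquad(j=1,2,3),$$

uniformly in $t$. The first lane shows that $a_3$ is bounded below by a positive constant a.e. on $(0,M_1)$. Since $S\ge0$, Lemma 2.3 applies with $\eta=O(1/B)$. As $\int w\ge(B-B_0)L$, the result follows. □

## 4. Study of the optimal load

### 4.1. The value of the problem

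**Theorem 4.1.** *For the liquid and for every gas,*

$$W^*=\lim_{B\to\infty}W(B)=D=\sup\{L:\ \text{balanced mixtures}\},$$

*where $D$ is given by (3.3). The limit is unchanged if only piecewise constant gaps are allowed.*

*Proof.* Let $p$ solve (1.2) and let $\phi\ge0$ be bounded. Dropping the term in $(\partial_2p)^2$ from (2.2) gives

$$\int_{\Omega_B}p\le\int_{\{p>0\}}\Big[p+\phi(p)\big(u-\sigma(u,p)\partial_1p\big)\partial_1p\Big].$$

For a.e. $x_2$, the pair $(p^+(\cdot,x_2),u(\cdot,x_2))$ is a lane. So the right-hand side is at most $B$ times the supremum in (3.3). Hence $W(B)\le D$ for every $B$.

Lemmas 3.2 and 3.3 give $\liminf_{B\to\infty}W(B)\ge D$, using piecewise constant gaps. (If $D=0$, the gap $u=1$ suffices.) The last equality follows from Lemma 3.2. □

### 4.2. Comparison with one-dimensional gaps

For $t\ge0$ define

$$\ell(t)=\min_{1<q<v}\Big(\frac{\sigma(v,t)}{v-q}+\frac{\sigma(1,t)}{q-1}\Big). \tag{4.1}$$

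Since $0\le k\le6K$, the minimizers stay in a fixed compact subset of $\{1<q<v\}$. Thus $\ell$ is continuous, and we can select a Borel minimizer $(q(t),v(t))$. Let $\ell_+(t)$ and $\ell_-(t)$ be the two terms of (4.1) at this minimizer. Both lie between positive constants. Define $T$ and $W_0$ by

$$\int_0^T\ell\,dt=1,\qquad W_0=\int_0^Tt\,\ell(t)\,dt.$$

**Lemma 4.2.** *We have $W_1\le W_0$.*

*Proof.* In one dimension, (1.2) gives

$$u\rho(p)-(u^3\rho(p)+6Ku^2)p'=Q\quad\text{a.e.}, \tag{4.2}$$

for a constant $Q$. The function $p$ is absolutely continuous. So for a.e. $t\in(0,\max p)$, at every point of $\{p=t\}$ the derivative exists and is nonzero, (4.2) holds, and $u\ge1$.

Let $x_+$ and $x_-$ be the first and last points of this level set, so that $p'(x_+)>0>p'(x_-)$. At both points, $u-\sigma(u,t)p'=q$ with $q=Q/\rho(t)$. Therefore

$$u(x_+)>q>u(x_-)\ge1, \tag{4.3}$$

and

$$\frac1{p'(x_+)}+\frac1{|p'(x_-)|}=\frac{\sigma(u(x_+),t)}{u(x_+)-q}+\frac{\sigma(u(x_-),t)}{q-u(x_-)}\ge\ell(t).$$

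By the area formula, $|\{p>s\}|\le(1-\int_0^s\ell)^+$ for all $s>0$. Integration in $s$ gives $\int p\le W_0$. □

For the liquid, $\ell=\min_{v>1}(v^{3/2}+1)^2/(v-1)$ is attained at $v=1+\sqrt3/2$. Then $W_0=1/(2\ell)=\omega_R$, which is Rayleigh's value.

**Theorem 4.3.** *For the liquid and for every gas, $W^*>W_1$. More precisely, there is $\gamma>0$ such that every sufficiently wide rectangle admits a piecewise constant gap with $\int_{\Omega_B}p\ge(W_1+\gamma)B$.*

*Proof.* By Theorem 4.1 and Lemma 4.2, it suffices to find a balanced mixture with $L>W_0$. For $0<T'<T$ put

$$s(t)=\frac{\kappa\,\mathbf 1_{(0,T')}(t)}{T-t},\qquad\frac1\kappa=\int_0^{T'}\frac{\ell_-(t)}{T-t}\,dt.$$

Then $\int\ell_-s=1$ and $\int(T-t)\ell_-s^2=\kappa$. The integral defining $1/\kappa$ diverges as $T'\to T$. We can therefore fix $T'$ so that

$$\kappa<\frac1{2\ell(T)}. \tag{4.4}$$

For small $\varepsilon$ of either sign, let $\ell^\varepsilon=\ell_++\ell_-/(1+\varepsilon s)$, and define $T_\varepsilon$ by $\int_0^{T_\varepsilon}\ell^\varepsilon=1$. Then $T_\varepsilon>T'$ and

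$$\int_T^{T_\varepsilon}\ell=\int_0^{T'}(\ell-\ell^\varepsilon)=\varepsilon+O(\varepsilon^2),\qquad\text{so}\qquad T_\varepsilon-T=\frac{\varepsilon}{\ell(T)}+o(\varepsilon).$$

Consider the following lane. The function $w^\varepsilon$ rises from $0$ to $T_\varepsilon$, with slope $1/\ell_+(t)$ and gap $v(t)$ at level $t$. It then returns to $0$, with slope $-(1+\varepsilon s(t))/\ell_-(t)$ and gap $1$. Its total length is $1$.

At level $t$ the entering flux is $q(t)$, and the leaving flux is $1+(q(t)-1)(1+\varepsilon s(t))$. The surplus is thus $-\varepsilon(q-1)s$. This is odd in $\varepsilon$, so the mixture of the lanes $\varepsilon$ and $-\varepsilon$ with equal weights is balanced.

Using $\int_0^{T_\varepsilon}\ell^\varepsilon=\int_0^T\ell$, we find

$$\int_0^1w^\varepsilon=\int_0^{T_\varepsilon}t\,\ell^\varepsilon\,dt=W_0+\int_T^{T_\varepsilon}(t-T)\ell\,dt-\int_0^{T'}(T-t)(\ell^\varepsilon-\ell)\,dt.$$

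Moreover $\frac12(\ell^\varepsilon+\ell^{-\varepsilon})-\ell=\varepsilon^2\ell_-s^2+O(\varepsilon^4)$. The load of the mixture is therefore

$$L=W_0+\varepsilon^2\Big(\frac1{2\ell(T)}-\kappa\Big)+o(\varepsilon^2).$$

By (4.4), this exceeds $W_0$ for small $\varepsilon\ne0$. □

**Remark 4.4.** A piecewise constant gap has finite total variation. The gaps of Theorem 4.3 are thus admissible in the control problem of [3] once $\beta$ and $c$ are large enough.

## 5. Application to liquid and gas sliders

### 5.1. Shallow liquid sliders

We show that some depth is needed for the gain. Let $\Lambda=K=0$, $\beta=1+\varepsilon\le2$ and $x_0=\beta^{3/2}/(1+\beta^{3/2})$. Let $u_0$ be the step equal to $\beta$ on $(0,x_0)$ and to $1$ on $(x_0,1)$, and let $p_0\ge0$ be its one-dimensional pressure. We write

$$d(x)=|x_1-x_0|,\qquad\|F\|_d=\Big(\int_{\Omega_B}d\,|F|^3\Big)^{1/3}.$$

In this subsection, constants are independent of $B$ and $\beta$.

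**Lemma 5.1.** *If $F\in L^2(\Omega_B)^2$, $\pi\in H^1_0(\Omega_B)$ and $\Delta\pi=\nabla\cdot F$, then $\|\nabla\pi\|_d\le C\|F\|_d$.*

*Proof.* Extend $\pi$ to a doubly periodic function by odd reflections. Extend $F$ with the parities of $\nabla\pi$, and $d$ by even reflections. The extended weight is $\operatorname{dist}(x_1,\{\pm x_0\}+2\mathbb Z)$. It belongs to the Muckenhoupt class $A_3(\mathbb R^2)$, uniformly for $x_0\in[1/2,3/4]$.

The projection $\mathcal P=\nabla\Delta^{-1}\operatorname{div}$ is a matrix of products of Riesz transforms. By the Coifman–Fefferman theorem [4], it is bounded on $L^3(\mathbb R^2,d\,dx)$, with a bound depending only on the $A_3$ constant.

The periodic field $F-\nabla\pi$ has zero divergence and zero mean. Hence it equals $\nabla^\perp\psi$ for a periodic $\psi\in H^1_{loc}$. For a smooth cutoff $\chi=\chi_1(x/N)$ we get

$$\nabla(\chi\pi)=\mathcal P\big(\chi F+\pi\nabla\chi+\psi\nabla^\perp\chi\big).$$

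Take weighted $L^3$ norms, divide by $N^{2/3}$ and let $N\to\infty$. The terms containing $\nabla\chi$ disappear, because $\pi$ and $\psi$ are periodic and locally in $L^3$. Periodic averaging of the remaining terms gives the estimate. □

**Theorem 5.2.** *For the liquid, there are $\beta_0>1$ and $C$ such that*

$$\Big|W(B,\beta)-\int_0^1p_0\Big|\le\frac CB\qquad\text{for }1<\beta\le\beta_0\text{ and }B\ge2.$$

*Proof.* The flux $q=u_0-u_0^3p_0'$ is a constant in $(1,\beta)$, so $|p_0'|\le\varepsilon$. By the choice of $x_0$, there is $z\in H^1_0(0,1)$ with $u_0^3z'=x_0-x_1$.

Let $1\le u\le\beta$ on $\Omega_B$ and put $h=u-u_0$. Then $|h|\le\varepsilon$ and $z'h=-d|h|/u_0^3$. Set

$$\zeta=\min(1,x_2,B-x_2),\qquad\Sigma=\{\zeta<1\},\qquad\pi=p-\zeta p_0,\qquad X=\int_{\Omega_B\setminus\Sigma}d\,|h|.$$

We have $|\Sigma|=2$, $\pi\in H^1_0(\Omega_B)$ and

$$\nabla\cdot(u^3\nabla\pi)=\nabla\cdot R,\qquad R=(u-q)e_1-u^3\nabla(\zeta p_0). \tag{5.1}$$

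The field $R$ is bounded. Outside $\Sigma$ it equals $re_1$, where $r=h-(u^3-u_0^3)p_0'=h(1+O(\varepsilon))$.

Write (5.1) as $\Delta\pi=\nabla\cdot(R+(1-u^3)\nabla\pi)$. For small $\varepsilon$, the associated Neumann series converges in $L^2$ and, by Lemma 5.1, in $\|\cdot\|_d$. Thus

$$\|\nabla\pi\|_d\le C\|R\|_d\le C(\varepsilon^2X+1)^{1/3}. \tag{5.2}$$

Integration by parts gives $\int\pi=\int u_0^3z'\partial_1\pi$. Adding (5.1) tested with $\zeta z$, we obtain

$$\int_{\Omega_B}\pi=\int_{\Omega_B\setminus\Sigma}z'r-\int_{\Omega_B\setminus\Sigma}z'(u^3-u_0^3)\partial_1\pi+O\Big(1+\int_\Sigma|\nabla\pi|\Big). \tag{5.3}$$

For small $\varepsilon$ the first term on the right is at most $-X/2$. By Hölder's inequality and (5.2), the second is bounded in absolute value by

$$C(\varepsilon^{1/2}X)^{2/3}(\varepsilon^2X+1)^{1/3}\le C(\varepsilon X+X^{2/3}).$$

Since $d^{-1/2}$ is integrable on $\Sigma$, we also have $\int_\Sigma|\nabla\pi|\le C(X+1)^{1/3}$. Hence, for small $\varepsilon$,

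$$\int\pi\le-\tfrac14X+C(1+X^{2/3})\le C'.$$

This proves the upper bound. For $u=u_0$ we have $h=0$, and (5.2)–(5.3) give $|\int\pi|\le C$. This proves the lower bound. □

### 5.2. Gas sliders at high bearing number

Recall that $\omega$ is the value of $W^*$ for the liquid. For the gas, the physical load $\int(y-1)$ equals $\Lambda\int p$.

**Theorem 5.3.** *For all $\Lambda>0$ and $K>0$,*

$$\omega\Lambda-6K\ln(1+\omega\Lambda)\le\Lambda W^*\le\omega\Lambda,\qquad\text{whereas}\qquad\Lambda W_1\le2\sqrt{\Lambda/27}.$$

*Proof.* Since $\sigma(v,t)\ge v^3$, formula (3.3) gives $W^*\le\omega$.

Next take an elementary mixture of load $L\le\omega$ which is balanced for the liquid, so that $a_1\ge a_3$. Let $f$ solve $f'=1/(1+k(f))$ with $f(0)=0$. By (3.2) and $a_2\le a_3$, the mixture $(f(w_i),v_i)$ is balanced for the gas. Integrating the equation for $f$ gives

$$f(t)=t-\frac{6K}\Lambda\ln(1+\Lambda f(t))\ge t-\frac{6K}\Lambda\ln(1+\Lambda t).$$

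By Theorem 4.1 and Jensen's inequality, $\Lambda W^*\ge\Lambda L-6K\ln(1+\Lambda L)$. We let $L\to\omega$.

Finally, let $y=\rho(p)$ be a one-dimensional solution with $Y=\max y>1$. By (4.3), $Q\ge Y$. On $\{y\ge1\}$, (4.2) gives

$$\frac{y'}{y^2}\le\Lambda\frac{(uy-Q)^+}{(uy)^3}\le\frac{4\Lambda}{27Y^2}.$$

Integrate over an interval on which $y\ge1$ and $y$ goes from $1$ to $Y$. This yields $Y(Y-1)\le4\Lambda/27$, hence $Y-1\le2\sqrt{\Lambda/27}$. □

In particular, for fixed $\Lambda$, $W^*\to\omega$ as $K\to0$. With unrestricted grooves and no slip, compressibility costs no load.

## 6. Numerical bounds

**Theorem 6.1.** *The constant $\omega$ satisfies*

$$0.03589<\frac{14568}{405835}\le\omega\le\frac{\ln2}{24}+\frac7{576}<0.04104.$$

*In particular, $1.044\,\omega_R<\omega<1.194\,\omega_R$.*

*Proof.* *Lower bound.* We use the following ramps, whose flux is $v-v^3w'$.

| Ramp | Gap $v$ | Slope $w'$ | Flux |
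|---|---|---|---|
| Lane I, rising | $5/2$ | $4/75$ | $5/3$ |
| Lane I, falling | $1$ | $-1/5$ | $6/5$ |
| Lane II, rising | $5/4$ | $16/75$ | $5/6$ |
| Lane II, falling | $1$ | $-3/10$ | $13/10$ |

All four ramps connect the levels $0$ and $t_0=4/95$. The ramps of lane I have total length $1$. Those of lane II leave a middle interval $(x_*,x_*+r)$ of length $r=151/228$. Below $t_0$ the two surpluses are $7/15$ and $-7/15$.

Let $(\theta_i,w_i,v_i)$ be any balanced mixture, of load $L$. Give lane I the weight $1/2$. With weight $\theta_i/2$, take lane II completed on its middle interval by

$$w(x)=t_0+r\,w_i\Big(\frac{x-x_*}r\Big),\qquad v(x)=v_i\Big(\frac{x-x_*}r\Big).$$

This rescaling preserves slopes and fluxes, so the new mixture is balanced. Its load is $t_0(2+r)/4+r^2L/2$. Theorem 4.1 then gives

$$\omega\ge\frac{607}{21660}+\frac{22801}{103968}\,\omega,$$

which is the lower bound.

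*Upper bound.* Take $\phi=3/4$ in (3.3) and put $b(x)=(1+4x)/3$. Since $\int w=-\frac34\int bw'$, the integral in (3.3) equals

$$\frac34\int_0^1\big[(v-b)w'-v^3w'^2\big]dx\le\frac9{16}\int_{1/3}^{5/3}\ \sup_{v\ge1}\frac{(v-b)^2}{4v^3}\,db.$$

The supremum is attained at $v=3b$ or at $v=1$. We have $27b(b-1)^2-4=(3b-1)^2(3b-4)$. So the supremum equals $1/(27b)$ for $b\le4/3$, and $(b-1)^2/4$ for $b\ge4/3$. The right-hand side is therefore

$$\frac9{16}\Big(\frac{\ln4}{27}+\frac7{324}\Big)=\frac{\ln2}{24}+\frac7{576}.\qquad\square$$

In the usual engineering normalization the load is multiplied by $6$. Rayleigh's value is then $0.2063$, and the optimum for wide sliders lies between $0.2153$ and $0.2463$. Two lanes already give a gain: a single Rayleigh step on top of lane II yields $L=0.03556\ldots$, which is $3.4\%$ above $\omega_R$.

We have not found a closed form for $\omega$. Nor do we know the smallest $\beta$ at which one-dimensional gaps cease to be optimal for wide sliders. For the liquid, Theorems 4.3 and 5.2 show that this threshold is finite and larger than $1$. Whether the values $\beta=5$ and $\beta=10$ used for the gas in [3] already allow a gain remains open.
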